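# Coin equations and higher-order interactions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much of the interaction structure of a joint density can be expressed in the cain algebra, that is, by products, quotients and marginalizations. Densities are bounded away from zero and infinity, and a formula is required to work on all state spaces. We show that two hierarchical log-linear models satisfy the same coin equations if and only if they have the same interactions of at most three factors. In particular, an equation which holds whenever all interactions of four or more factors vanish holds for every density, even if addition is allowed. We also show that a hierarchical model can be defined by coin equations if and only if it is graphical, so that "no three-factor interaction" cannot be so defined. Finally, the potentials of all its members can be chosen to be coins if and only if it is decomposable.

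**Keywords** Cain · Coin equation · Decomposable model · Graphical model · Hierarchical model · Randomizing polynomial

## 1 Introduction

Many calculations with probability densities use only multiplication, division and marginalization. These operations have been studied axiomatically for the purpose of local computation (Shenoy and Shafer 1990; Lauritzen and Jensen 1997). Wang (2010) organized them into an algebra called the *cain*, whose elements are called *coins*. In this algebra a conditional independence relation is an equation between coins, and the equation makes no reference to the states of the variables.

Conditional independence is a special case of the absence of interaction. Hierarchical log-linear models go back to Bartlett (1935), and their graphical and decomposable subclasses are treated by Haberman (1974), Darroch et al. (1980) and Lauritzen (1996). On a fixed finite state space, such a model is described by binomial equations in the individual cell probabilities (Geiger et al. 2006). Much less is known about equations in the margins. The perfect tables of Darroch (1962) are defined by one such equation, but they form only a part of the model of no three-factor interaction. Wang (2010, Sect. 5) records a referee's observation that this model is described by a factorization, and suggests that the cain may be suitable for studying it.

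The question of this paper is the following: *which interactions can be seen in the cain?* We consider densities bounded away from zero and infinity, and formulae that do not depend on the state spaces. The question has three natural readings, with three different answers.

(a) The coin equations valid in a hierarchical model determine, and are determined by, its interactions of at most **three** factors (Theorem 2). The absence of a three-factor interaction implies equations which are not valid in general. The absence of all interactions of four or more factors implies none.

(b) The cain of a single density determines its interactions of **two** factors. No further property of the set of its interactions is determined by the cain in general (Theorem 4). Hence the hierarchical models definable by coin equations are exactly the graphical ones.

(c) Every member of a hierarchical model has coins as potentials if and only if the model is **decomposable**. These are also the only hierarchical models which can be fitted by a formula of the algebra (Theorem 5).

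Statements (a) and (c) remain true when addition is admitted as a further operation. We have not found these results in the literature. The closest earlier ones are the Hammersley–Clifford theorem, which is the positive half of (b), and the results of Haberman (1974) and Geiger et al. (2006) relating decomposability to explicit maximum likelihood estimates. Statement (c) concerns all Fisher-consistent estimators that can be written in the algebra.

The main idea is that an equation valid in a model remains valid for complex potentials. We give each variable additional states, and use roots of unity to imitate a forbidden interaction by permitted ones. The masking of a product by random shifts is borrowed from cryptography (Beaver 1992), and the number three in (a) parallels the degree-three randomizing polynomials of Ishai and Kushilevitz (2000). Hidden variables can lower the order of interaction even to two (Montúfar and Rauh 2017), but there only one margin has to be reproduced. Here every nested combination of margins and quotients must be controlled.

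Section 2 defines the cain of a density and collects four lemmas. Sections 3, 4 and 5 treat (a), (b) and (c), respectively. The scope of the results is discussed in Sect. 6, and the longer proofs are given in the Appendix.

## 2 The cain of a density

### 2.1 Definitions

Let $V=\{1,\dots,n\}$. A *frame* is a family of probability spaces $(X_v,\mu_v)$, $v\in V$. We write $X_A=\prod_{v\in A}X_v$ and $X=X_V$, with the product measures. A *positive function* is a measurable function on $X$ bounded away from $0$ and $\infty$, and a *density* is a positive function with integral $1$. Functions equal almost everywhere are identified. A frame is *uniform* if each $X_v$ is finite and each $\mu_v$ is uniform. A function on a uniform frame is called a *table*.

We write $\int_v$ for integration of the $v$th coordinate with respect to $\mu_v$, the result being regarded again as a function on $X$. The composition of the $\int_v$, $v\in A$, is denoted by $\int_A$.

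**Definition 1** *(terms)* A *coin term* is an expression formed from the symbols $1$ and $\mathbb T$ by products, inverses and the operators $\int_v$. If sums of two terms are also allowed, we speak of a *rational term*. The value $t(p)$ of a term at a positive function $p$ is obtained by substituting $p$ for $\mathbb T$.

Each $t(p)$ is again a positive function. The raising, lowering and mixed coins of Wang (2010) are the terms

$$\mathbb T^A=\int_{V\setminus A}\mathbb T,\qquad \mathbb T_A=(\mathbb T^A)^{-1},\qquad \mathbb T^A_B=\mathbb T^{A\cup B}\,\mathbb T_B\quad(A\ne\emptyset).$$

*Example 1* Let $n=3$. The perfect tables are given by $\mathbb T=\mathbb T^{12}\mathbb T^{13}\mathbb T^{23}\mathbb T_1\mathbb T_2\mathbb T_3$. The front-door formula of causal inference is the term $\int_2\big(\mathbb T^2_1\int_1(\mathbb T^3_{12}\mathbb T^1)\big)$. Thus a variable may be used again after it has been integrated out, but two values of one variable are never free at the same time.

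**Definition 2** *(cain of a density)* The *cain* $\mathfrak C(p)$ of a density $p$ is the set of all values $t(p)$ of coin terms, equipped with the product, the inverse, the operators $\int_v$ and the distinguished element $p$. Its elements are the *coins* of $p$.

*Remark 1* Wang (2010) postulates that the margin of a product of raising and lowering coins is again such a product. For an actual density these margins are usually new functions, and Definition 2 adjoins them. His equational axioms C1–C5 and (15)–(17) hold in $\mathfrak C(p)$.

A *coin equation* is an equation $s=t$ between coin terms. It can always be put in the form $st^{-1}=1$. Let $E(p)$ be the set of coin equations satisfied by $p$. Then $\mathfrak C(p)$ and $\mathfrak C(p')$ are isomorphic if and only if $E(p)=E(p')$.

**Notation 1** *We write $t^\circ$ for the term obtained from $t$ by replacing $\mathbb T$ by $\mathbb T(\int_V\mathbb T)^{-1}$. Thus $t^\circ(f)$ is the value of $t$ at the density proportional to $f$.*

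### 2.2 Hierarchical models

A *complex* $\Delta$ is a family of subsets of $V$, called *faces*, which contains all singletons and is closed under taking subsets. Let $\Delta^{(k)}$ consist of the faces with at most $k$ elements. We call $\Delta^{(2)}$ the *graph* of $\Delta$. The complex is *graphical* if every complete set of its graph is a face, and *decomposable* if in addition the graph is chordal.

**Definition 3** *(hierarchical model)* A positive function *factorizes according to* $\Delta$ if it equals $\prod_{F\in\Delta}\psi_F(x_F)$ for positive functions $\psi_F$, called *potentials*. The model $M(\Delta)$ is the class of all densities, on all frames, which factorize according to $\Delta$. We denote by $E(\Delta)$ the set of coin equations valid throughout $M(\Delta)$, and by $E^+(\Delta)$ the corresponding set of equations between rational terms.

The projections of the analysis of variance,

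$$\Pi_A=\prod_{v\in A}\Big(I-\int_v\Big)\prod_{v\notin A}\int_v\qquad(A\subseteq V),$$

sum to the identity. Moreover, $\Pi_Af$ depends only on $x_A$, and it vanishes if $f$ is free of some variable in $A$. Hence $p\in M(\Delta)$ if and only if $\Pi_A\log p=0$ for all $A\notin\Delta$. It follows that there is a smallest complex $\Delta(p)$ with $p\in M(\Delta(p))$. We call it the *interaction complex* of $p$.

### 2.3 Basic properties

Splitting a state of $X_v$ into several copies, which share its mass and carry the same values of $p$, does not change the value of any term. This leads to the first lemma, which is proved in the Appendix.

**Lemma 1** *An equation between rational terms which holds for all tables in $M(\Delta)$ belongs to $E^+(\Delta)$.*

A term can also be evaluated at a complex table $q$. We say that $t(q)$ is *defined* if no function having a zero is inverted in the course of the evaluation.

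**Lemma 2** *Let $(s=t)\in E^+(\Delta)$, and let $q=\prod_{F\in\Delta}\psi_F(x_F)$ be a table with complex potentials. If $s^\circ(q)$ and $t^\circ(q)$ are defined, then they are equal.*

*Proof* On the frame of $q$, each entry of $s^\circ-t^\circ$ is a rational function of the entries of the potentials. It vanishes when these entries are positive, so it vanishes identically. □

For functions $f$ and $f'$ on two frames, let $f\otimes f'$ be the function $f(x)f'(x')$ on the frame $(X_v\times X'_v,\ \mu_v\otimes\mu'_v)$. The first part of the next lemma is the counterpart of the multiplicativity of homomorphism densities (Lovász 2012).

**Lemma 3** *For densities $p,p'$ and a coin term $t$, we have $t(p\otimes p')=t(p)\otimes t(p')$ and $\Delta(p\otimes p')=\Delta(p)\cup\Delta(p')$.*

*Proof* The first equality follows by induction on $t$, using Fubini's theorem. Clearly $p\otimes p'$ factorizes according to $\Delta(p)\cup\Delta(p')$. Conversely, suppose it factorizes according to $\Delta$. Integrating its logarithm over $x'$ shows that $p\in M(\Delta)$, and similarly $p'\in M(\Delta)$. □

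The last lemma provides a member of the model which satisfies no accidental equations. Its proof is also in the Appendix.

**Lemma 4** *For every complex $\Delta$ and every density $w$, there is a density $p$ on $[0,1]^V$ such that*

$$\Delta(p)=\Delta,\qquad E(p)=E(\Delta),\qquad E(p\otimes w)=E(\Delta)\cap E(w).$$

## 3 Coin equations of a hierarchical model

### 3.1 The P-law and the H-law

We first give equations which detect interactions of two and three factors. The first is the familiar pairwise Markov property, which we call the *P-law*.

**Proposition 1** *(pair law) Let $v\ne v'$. A density $p$ satisfies*

$$\mathbb T\cdot\int_{\{v,v'\}}\mathbb T=\int_v\mathbb T\cdot\int_{v'}\mathbb T\tag{1}$$

*if and only if $\{v,v'\}\notin\Delta(p)$.*

*Proof* If (1) holds, then $p$ is a product of functions each of which is free of $x_v$ or of $x_{v'}$. Conversely, let $p=fg$ with $f$ free of $x_v$ and $g$ free of $x_{v'}$. Then both sides of (1) equal $fg\,(\int_{v'}f)(\int_vg)$. □

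For a three-element set $W\subseteq V$ and $j,k\in\mathbb Z^W$, define the coin term

$$H_W(j,k)=\int_W\left[\mathbb T^{-1}\prod_{v\in W}\left((\mathbb T^v)^{j_v}\int_v\big((\mathbb T^v)^{k_v}\,\mathbb T\big)\right)\right].$$

Write $p^v$ for the one-way margin $\mathbb T^v(p)$. A density on a uniform frame is called *separated* if each $p^v$ is an injective function on $X_v$. Almost every density on a given uniform frame is separated.

**Proposition 2** *(hexagon law) Let $|W|=3$. If $W\notin\Delta(p)$, then $p$ satisfies*

$$H_W(j,k)=H_W(k,j)\qquad\text{for all }j,k\in\mathbb Z^W.\tag{2}$$

*If $p$ is separated, the converse also holds.*

*Proof* Take $W=\{1,2,3\}$, and suppress the other variables, which are held fixed. For $x,x'\in X_W$ put

$$R(x,x')=\frac{p(x_1',x_2,x_3)\,p(x_1,x_2',x_3)\,p(x_1,x_2,x_3')}{p(x_1,x_2,x_3)}.$$

The value of $H_W(j,k)$ at $p$ is

$$\iint R(x,x')\prod_{v\in W}p^v(x_v)^{j_v}\,p^v(x'_v)^{k_v}\;d\mu_W(x)\,d\mu_W(x').\tag{3}$$

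If $W\notin\Delta(p)$, then $p=f(x_1,x_2)\,g(x_2,x_3)\,h(x_3,x_1)$, and so

$$R(x,x')=f(x_1',x_2)\,f(x_1,x_2')\,g(x_2',x_3)\,g(x_2,x_3')\,h(x_3',x_1)\,h(x_3,x_1').$$

This product over the six sides of a hexagon is symmetric in $x$ and $x'$, which proves (2).

Conversely, let $p$ be separated. By the Vandermonde determinant, the powers of $p^v$ span all functions on $X_v$. Hence (2) and (3) give $R(x,x')=R(x',x)$ for all $x,x'$. Fix $x'$ and solve this equation for $p(x_1,x_2,x_3)$. This expresses $p$ as a product of functions each of which is free of a variable in $W$. □

We refer to (2) as the *H-law*.

*Example 2* Let $n=3$, $j=(1,0,0)$ and $k=0$. Every density with no three-factor interaction satisfies

$$\int_V\big(\mathbb T_{123}\,\mathbb T^{12}\,\mathbb T^{13}\,\mathbb T^{23}\,\mathbb T^1\big)=\int_V\Big(\mathbb T_{123}\,\mathbb T^{12}\,\mathbb T^{13}\int_1(\mathbb T^1\mathbb T^{123})\Big).$$

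For the density proportional to $\theta^{x_1x_2x_3}$ on $\{0,1\}^3$, the two sides differ by a positive multiple of $(\theta-1)^3$.

### 3.2 Interactions of four or more factors

One might expect the P-law and the H-law to be followed by a law for four factors. There is no such law.

**Theorem 1** *Let $|W|\ge4$, and suppose that every proper subset of $W$ is a face of $\Delta$. Then $E^+(\Delta\cup\{W\})=E^+(\Delta)$.*

The proof is given in the Appendix. It rests on the identity

$$-\alpha\cdot\beta+(\alpha+a)\cdot(\beta+b)=\alpha\cdot b+a\cdot\beta+a\cdot b\tag{4}$$

for vectors over a finite field. Here $\alpha$ and $\beta$ depend on complementary parts of $W$, and $-\alpha\cdot\beta$ encodes the interaction to be imitated. The vectors $a$ and $b$ are sums of shares, one for each variable in $W$. If both parts have at least two elements, the right-hand side is a sum of functions none of which involves all of $W$. The second term on the left is a noise, which can be removed by interpolation in the dimension of the vectors.

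**Theorem 2** *For two complexes $\Delta$ and $\Gamma$ on $V$, the following are equivalent: (i) $\Gamma^{(3)}\subseteq\Delta^{(3)}$; (ii) $E^+(\Delta)\subseteq E^+(\Gamma)$; (iii) $E(\Delta)\subseteq E(\Gamma)$.*

*In particular, $E(\Delta)=E(\Gamma)$ if and only if $\Delta^{(3)}=\Gamma^{(3)}$.*

*Proof* "(i)⇒(ii)". Add the faces in $\Gamma\setminus\Delta$ to $\Delta$ one at a time, in order of increasing size. Each has at least four elements, and its proper subsets are present when it is added. By Theorem 1, $E^+(\Delta)=E^+(\Delta\cup\Gamma)\subseteq E^+(\Gamma)$.

"(ii)⇒(iii)". Coin terms are rational terms.

"(iii)⇒(i)". Suppose that $W\in\Gamma\setminus\Delta$ has two or three elements. Let $X_v=\{0,1\}$ for $v\in W$, let the other variables have one state, and let $p$ be proportional to $2^{\prod_{v\in W}x_v}$. Then $p\in M(\Gamma)$, $p$ is separated, and $W\in\Delta(p)$. By Proposition 1 or 2, some equation in $E(\Delta)$ fails for $p$. □

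Taking $\Gamma=2^V$ gives the following.

**Corollary 1** *If an equation between rational terms holds for all densities having no interaction of four or more factors, then it holds for all densities. For $n\geq 3$, "four" cannot be replaced by "three".*

We can also describe the separated solutions of the equations of a model.

**Corollary 2** *A separated density $p$ satisfies all equations in $E(\Delta)$, or equivalently all those in $E^+(\Delta)$, if and only if $\Delta(p)^{(3)}\subseteq\Delta$.*

*Proof* If $p$ satisfies $E(\Delta)$, the inclusion follows from Propositions 1 and 2. If the inclusion holds, then $p$ satisfies $E^+(\Delta)$ by Theorem 2 with $\Gamma=\Delta(p)$. □

*Remark 2* Theorem 2 also applies to formulae written with cell probabilities and sums. Such a formula is a term with $\int_v$ replaced by $m_v\int_v$ and $\mathbb T$ by $\mathbb T/\prod_v m_v$, where $m_v=|X_v|$. Suppose an equation of this kind holds for all tables in $M(\Delta)$. By splitting states, it holds on a given table when each $m_v$ is any multiple of $|X_v|$, and hence identically in the $m_v$. For every fixed choice of positive integers $m_v$ it is therefore an equation in $E^+(\Delta)$.

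## 4 Definability

### 4.1 The parity table

By Proposition 2, the H-law defines the absence of three-factor interaction among separated densities. We now show that no system of coin equations defines it among all densities.

For $W\subseteq V$ and $\theta>1$, the *parity table* $w_W$ is the density proportional to $\theta^{\prod_{v\in W}\sigma_v}$. Here $\sigma_v\in\{-1,1\}$ for $v\in W$, and the other variables have one state. Its interaction complex consists of the subsets of $W$ and the singletons.

**Theorem 3** *Let $|W|\ge3$, and suppose that every proper subset of $W$ is a face of $\Delta$. Then $w_W$ satisfies every equation in $E(\Delta)$.*

*Proof* For $|W|\ge4$ this follows from Theorem 1. Let $W=\{1,2,3\}$, and consider only frames in which the other variables have one state.

Call a complex table $q$ without zeros *balanced* if, for each integer $k$, there is a constant $\gamma_k\ne0$ such that

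$$\int_1q^k=\int_2q^k=\int_3q^k=\gamma_k.$$

Note that $\gamma_0=1$. Every coin term is defined at such a $q$, because $\int_v(cq^k)=c\gamma_k$ for $v\in W$ and any constant $c$.

Let $(t=1)\in E(\Delta)$. By induction on terms, there are integers $d$ and $n_k$ $(k\ne0)$, almost all zero and depending only on $t$, such that

$$t^\circ(q)=q^d\prod_{k\ne0}\gamma_k^{\,n_k}\qquad\text{for every balanced }q.\tag{5}$$

We next construct balanced tables with two-factor potentials. Let $m\ge1$ and $\omega=e^{2\pi\sqrt{-1}/m}$. For $v\in W$ let $X_v=\{0,1\}\times\mathbb Z_m$, with states $x_v=(i_v,a_v)$. Reading indices modulo 3, put

$$\varepsilon_v=i_{v+1}-|i_v-i_{v+2}|,\qquad q_m=\omega^{\,a_1\varepsilon_1+a_2\varepsilon_2+a_3\varepsilon_3}.$$

Each of $a_vi_{v+1}$ and $a_v|i_v-i_{v+2}|$ involves only two variables. So $q_m$ is a product of complex potentials on faces of $\Delta$.

If $i_1+i_2+i_3$ is even, then all $\varepsilon_v$ vanish. If it is odd, then each $\varepsilon_v$ is $\pm1$. Fix all variables except $x_v$. For one value of $i_v$ we have $q_m=1$. For the other, $q_m$ runs once through the $m$th roots of unity as $a_v$ varies. Hence $q_m$ is balanced, with

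$$\gamma_k=1\quad(m\mid k),\qquad\gamma_k=\tfrac12\quad(m\nmid k).$$

By Lemma 2, $t^\circ(q_m)=1$. Since $q_m$ takes the values $1$ and $\omega$, (5) gives

$$m\mid d,\qquad\sum_{k:\ m\nmid k}n_k=0\qquad\text{for all }m\ge1.$$

Taking $m$ large, we obtain $d=0$ and $\sum_{k\neq0}n_k=0$. Therefore

$$\sum_{k\ne0:\ m\mid k}n_k=0\qquad\text{for all }m\ge1.$$

If $n_m+n_{-m}\ne0$ for some $m\geq1$, the largest such $m$ would contradict this equation. So $n_k+n_{-k}=0$ for all $k\ge 1$.

Finally, the table $\theta^{\sigma_1\sigma_2\sigma_3}$ is balanced, with $\gamma_k=(\theta^k+\theta^{-k})/2=\gamma_{-k}$. By (5), $t(w_W)=1$. □

### 4.2 Graphical models

Let $\mathcal P$ be a set of complexes on $V$. We say that $\mathcal P$ is *determined by the cain* if, whenever $\mathfrak C(p)$ and $\mathfrak C(p')$ are isomorphic, $\Delta(p)\in\mathcal P$ implies $\Delta(p')\in\mathcal P$. This is necessary if the property $\Delta(p)\in\mathcal P$ is to be expressed by equations, by implications between equations, or by any other statement about the abstract algebra $\mathfrak C(p)$.

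**Theorem 4** *A set $\mathcal P$ of complexes is determined by the cain if and only if the membership of $\Delta$ in $\mathcal P$ depends only on the graph of $\Delta$.*

*Proof* "Sufficiency". By the P-law, $E(p)$ determines the graph of $\Delta(p)$.

"Necessity". Let $W\notin\Delta$ have at least three elements, all its proper subsets being faces of $\Delta$. Choose $p$ by Lemma 4 with $w=w_W$, and let $p'=p\otimes w_W$. By Theorem 3,

$$E(p')=E(\Delta)\cap E(w_W)=E(\Delta)=E(p),$$

so the two cains are isomorphic. On the other hand, $\Delta(p)=\Delta$ and, by Lemma 3, $\Delta(p')=\Delta\cup\{W\}$. Thus $\Delta\in\mathcal P$ if and only if $\Delta\cup\{W\}\in\mathcal P$. Every complex is obtained from its graph by a sequence of such additions. □

**Corollary 3** *There is a set of coin equations whose solutions are exactly the members of $M(\Delta)$ if and only if $\Delta$ is graphical. The same is true if only tables, of arbitrary sizes, are considered.*

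*Proof* A graphical model is defined by the P-laws of the missing edges. If $\Delta$ is not graphical, it has a minimal non-face $W$ with $|W|\ge3$. By Lemma 1, any defining set is contained in $E(\Delta)$. By Theorem 3 it is then satisfied by the table $w_W$, which is not in $M(\Delta)$. □

*Example 3* For $n=3$, the proof of Theorem 4 gives two densities with isomorphic cains, exactly one of which has a three-factor interaction.

## 5 Factorization

A factorization can be expressed in another way, namely by asserting that there exist coins whose product is $p$. The factorization theorem of Wang (2010, Theorem 13) has this form for a single conditional independence relation. The next theorem shows how far it extends.

**Theorem 5** *For a complex $\Delta$, the following are equivalent.*

*(i) $\Delta$ is decomposable.*

*(ii) Every $p\in M(\Delta)$ can be written as $\prod_{F\in\Delta}t_F(p)$, where the $t_F$ are coin terms, possibly depending on $p$, and $t_F(p)$ is a function of $x_F$ only.*

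*(iii) There is a coin term $e$ such that $e(p)\in M(\Delta)$ for every density $p$, and $e(p)=p$ for every $p\in M(\Delta)$.*

*The equivalence remains true if rational terms are allowed in (ii) and (iii), or if $p$ is restricted to tables, or both.*

The proof is in the Appendix. In statistical language, the term in (iii) is a closed-form Fisher-consistent estimator with values in the model, valid for positive tables of all sizes.

*Example 4* On $\{0,1\}^4$, let $\kappa(x)$ be the number of edges of the four-cycle whose ends disagree, and let $p$ be proportional to $2^{\kappa(x)/2}$. This density is Markov with respect to the cycle. The proof of Theorem 5 shows that it is not a product of coins on the edges. So the Hammersley–Clifford theorem fails inside $\mathfrak C(p)$.

## 6 Discussions

Theorem 2 says on which hierarchical submodels an equation has to be checked. To establish it in a hierarchical model, it is enough to treat potentials of at most three variables, on state spaces of all sizes. Two-factor potentials are not enough in general, as the H-law shows. This may be compared with the approach of Freni et al. (2026), who verify causal formulae relative to a parametric submodel.

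Two restrictions in our setting are essential. First, the equations must hold on all state spaces. If $X_v$ has two equally weighted states, then $f^{-1}(\int_vf)(\int_vf^{-1})^{-1}$ is the function $f$ with these states interchanged. So on binary tables every cross-product ratio is a coin. Second, a term cannot keep two values of one variable free. With a second copy of $x_3$, no three-factor interaction would be expressed by the P-law for $p(x_1,x_2,x_3)/p(x_1,x_2,x_3')$.

The results of Sect. 4 are proved for coin terms only. We do not know whether the three-factor parity table also satisfies all equations between rational terms that are valid under no three-factor interaction. Nor do we know whether the two densities in Example 3 can both be taken to be tables.

## Appendix

*Proof of Lemma 1.* By assumption, $s^\circ(f)=t^\circ(f)$ for all positive tables $f$ which factorize according to $\Delta$. By splitting states, the same holds on all finite frames with rational masses, and by continuity on all finite frames.

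On an arbitrary frame, each potential is a limit in measure of functions which have the same bounds and are constant on products of cells of finite partitions of the $X_v$. The equation holds for the products of these approximations. Each operation on terms preserves convergence in measure of sequences uniformly bounded away from $0$ and $\infty$, and yields another such sequence. So the equation holds in the limit. □

*Proof of Lemma 4.* Let $\mathcal B$ be the real Banach space $\prod_{F\in\Delta}L^\infty([0,1]^F)$. For $h\in\mathcal B$, let $p_h$ be the density proportional to $\exp\sum_Fh_F$. Consider the countably many maps

$$h\mapsto t(p_h)-1,\qquad h\mapsto t(p_h)\otimes t(w)-1,\qquad h\mapsto\Pi_A\log p_h,$$

where $t$ is a coin term and $A$ is a nonempty face of $\Delta$. They are real analytic maps into $L^\infty$ spaces, since they are built from bounded linear maps and from exponentials, products and inverses in Banach algebras.

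Every table in $M(\Delta)$ is represented by a step function $p_h$. So by Lemma 1, the first map vanishes identically if and only if $(t=1)\in E(\Delta)$. Since $t(p_0)=1$, the second vanishes identically if and only if $t(w)=1$ and $(t=1)\in E(\Delta)$. The third does not vanish identically.

An analytic map on $\mathcal B$ which is not identically zero has a closed, nowhere dense zero set. By Baire's theorem, some $h$ lies outside all these zero sets. By Lemma 3, $p=p_h$ has the required properties. □

*Proof of Theorem 1.* Clearly $E^+(\Delta\cup\{W\})\subseteq E^+(\Delta)$. Conversely, let $(s=t)\in E^+(\Delta)$. Fix a uniform frame $X$ and a positive table $g$ which factorizes according to $\Delta$. By Lemma 1, it suffices to show that

$$s^\circ(g\varphi)=t^\circ(g\varphi)\tag{6}$$

for every positive table $\varphi=\varphi(x_W)$. By continuity, we may assume that $g$ has rational entries. Below, a *subterm* means a subterm of $s^\circ$ or $t^\circ$.

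*Step 1: evaluation with noise.* Let $\ell$ be a prime, let $\omega=e^{2\pi\sqrt{-1}/\ell}$, and let $\Omega$ be the group of $\ell$th roots of unity. For $\lambda\in\mathbb C$ and $f:\Omega\to\mathbb C$, put

$$\pi_\lambda f=\lambda f(1)+\frac{1-\lambda}{\ell}\sum_{\zeta\in\Omega}f(\zeta).$$

Let $\varphi:X_W\to\Omega$ be arbitrary. To each subterm $u$ we attach a function $u_\lambda(x,\zeta)$ on $X\times\Omega$. We set $1_\lambda=1$ and

$$\mathbb T_\lambda(x,\zeta)=g(x)\,\varphi(x_W)\,\zeta.$$

Sums, products and inverses are taken pointwise, and

$$\Big(\int_vu\Big)_\lambda=\int_vu_\lambda\quad(v\notin W),\qquad\Big(\int_vu\Big)_\lambda=\int_v\pi_\lambda u_\lambda\quad(v\in W).\tag{7}$$

On the right-hand sides, $\int_v$ acts on $x_v$ and $\pi_\lambda$ acts on $\zeta$. Call $\lambda$ *admissible* if no zero is inverted in this recursion.

For $\lambda=1$, the operator $\pi_\lambda$ is the substitution $\zeta=1$. The recursion then does not involve $\ell$, and can be carried out with $\zeta$ and the entries of $\varphi$ as indeterminates. The rules for fractions, applied without cancellation, give

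$$u_1(x,\zeta)=\frac{N_{u,x}(\varphi,\zeta)}{D_{u,x}(\varphi,\zeta)},$$

where $N_{u,x}$ and $D_{u,x}$ are nonzero polynomials with nonnegative integer coefficients, independent of $\ell$. By induction on $u$, for every positive $\varphi$ we have

$$u(g\varphi)(x)=\frac{N_{u,x}(\varphi,1)}{D_{u,x}(\varphi,1)}.$$

So (6) will follow once we show that the polynomials

$$Q_x(\varphi)=\big(N_{s^\circ,x}D_{t^\circ,x}-N_{t^\circ,x}D_{s^\circ,x}\big)(\varphi,1)\qquad(x\in X)$$

are zero.

Now choose $\ell$ larger than the degree of each $Q_x$, and larger than the sum of the coefficients of each $N_{u,x}$ and each $D_{u,x}$. There is a ring homomorphism $\mathbb Z[\omega]\to\mathbb F_\ell$ with $\omega\mapsto1$. It sends the value of $N_{u,x}$ or $D_{u,x}$, at any point with coordinates in $\Omega$, to the sum of the coefficients, which is nonzero in $\mathbb F_\ell$. None of these values is therefore zero, and $\lambda=1$ is admissible for every $\varphi:X_W\to\Omega$.

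Fix such a $\varphi$. By induction, each $u_\lambda(x,\zeta)$ is a rational function of $\lambda$ which is finite and nonzero at $\lambda=1$. In particular, all but finitely many $\lambda$ are admissible.

*Step 2: realization of the noise.* Partition $W$ into sets $S$ and $S'$ with at least two elements each. Write $\varphi=\omega^{L(x_S,x_{S'})}$, where $L$ is a matrix over $\mathbb F_\ell$. Let $r\ge|X_S|$. Since $L$ has rank at most $r$, there are maps $\alpha:X_S\to\mathbb F_\ell^r$ and $\beta:X_{S'}\to\mathbb F_\ell^r$ with $L=-\alpha\cdot\beta$.

Define a uniform frame $Y$ as follows. For $v\notin W$ let $Y_v=X_v$. For $v\in W$ let $Y_v=X_v\times\mathbb F_\ell^r\times\mathbb F_\ell^r$, with states $y_v=(x_v,a_v,b_v)$. Put $a=\sum_{v\in W}a_v$, $b=\sum_{v\in W}b_v$, and

$$\nu(y)=\omega^{(\alpha(x_S)+a)\cdot(\beta(x_{S'})+b)},\qquad q(y)=g(x)\,\varphi(x_W)\,\nu(y).$$

By (4),

$$q=g\prod_{v\in W}\omega^{\alpha\cdot b_v}\prod_{v\in W}\omega^{a_v\cdot\beta}\prod_{v,v'\in W}\omega^{a_v\cdot b_{v'}}.$$

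The factors other than $g$ depend on the variables in $S\cup\{v\}$, $S'\cup\{v\}$ and $\{v,v'\}$, respectively. These are proper subsets of $W$. So $q$ is a product of complex potentials on faces of $\Delta$.

Let $v\in W$, and fix all coordinates of $y$ except $(a_v,b_v)$. Then $(\alpha+a,\beta+b)$ is uniformly distributed on $\mathbb F_\ell^r\times\mathbb F_\ell^r$. With probability $\ell^{-r}$ the first vector is zero, and $\nu=1$. Given any other value of the first vector, $\nu$ is uniform on $\Omega$. Hence the average of $f(\nu)$ over $(a_v,b_v)$ equals $\pi_\lambda f$ with $\lambda=\ell^{-r}$, whatever the other coordinates are.

Suppose that $\lambda=\ell^{-r}$ is admissible. We claim that for every subterm $u$, the table $u(q)$ is defined and

$$u(q)(y)=u_\lambda\big(x,\nu(y)\big).\tag{8}$$

This holds for $1$ and $\mathbb T$, and it is preserved by the pointwise operations. It is preserved by $\int_v$ for $v\notin W$, because $\nu$ is then free of $y_v$. For $v\in W$ we average first over $(a_v,b_v)$, which applies $\pi_\lambda$, and then over $x_v$. This is the second rule in (7), and (8) is proved.

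*Step 3: removal of the noise.* By Lemma 2, $s^\circ(q)=t^\circ(q)$. For each $x$ we can choose the shares so that $a=-\alpha(x_S)$, and then $\nu(y)=1$. So (8) gives

$$s^\circ_\lambda(x,1)=t^\circ_\lambda(x,1)$$

for $\lambda=\ell^{-r}$ and all sufficiently large $r$. Both sides are rational functions of $\lambda$ which do not depend on $r$ and are finite at $\lambda=1$. They agree at infinitely many points, so they agree at $\lambda=1$. This means that $Q_x(\varphi)=0$.

We have shown that $Q_x$ vanishes on the whole grid $\Omega^{X_W}$. Its degree is less than $|\Omega|=\ell$, so it is the zero polynomial. This proves (6). □

*Proof of Theorem 5.* "(i)⇒(ii), (iii)". Order the maximal faces as $C_1,\dots,C_r$ with the running intersection property, and let $S_i=C_i\cap\bigcup_{j<i}C_j$. Put

$$e=\prod_{i=1}^r\mathbb T^{C_i}\mathbb T_{S_i}.$$

Integrating in reverse order shows that $e(p)$ is a density, and it factorizes according to $\Delta$. For $p\in M(\Delta)$, the equality $e(p)=p$ is the classical expression of a decomposable density as the product of its clique margins divided by its separator margins (Lauritzen 1996). This gives both (ii) and (iii).

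It remains to prove (iii)⇒(ii)⇒(i) for the weakest versions of the two conditions. So from now on terms are rational terms and densities are tables.

"(iii)⇒(ii)". We use the Möbius inversion from the usual proof of the Hammersley–Clifford theorem (Lauritzen 1996), with an artificial base point. Replace $e$ by $e^\circ$, so that $e(f)\in M(\Delta)$ for every positive table $f$.

Let $p\in M(\Delta)$ be a table on $X$. Add to each $X_v$ a new state $*$ of mass zero. Extend $p$ to a function $p^*$ which equals $1$ at every point having a coordinate $*$. Terms can be evaluated at $p^*$ at all points of the enlarged space.

If the new states are instead given a small rational mass $\eta>0$, with the other masses rescaled, then splitting states shows that $e(p^*)$ factorizes according to $\Delta$. The logarithms of factorizing functions on a finite set form a closed linear subspace. Letting $\eta\to0$, we find that $e(p^*)$ factorizes at all points also when the new states have mass zero.

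For $A\subseteq V$ and a term $u$, define a term $u^{[A]}$ as follows. We set $1^{[A]}=1$, $\mathbb T^{[V]}=\mathbb T$, and $\mathbb T^{[A]}=1$ for $A\ne V$. The operation commutes with sums, products and inverses, and

$$\Big(\int_vu\Big)^{[A]}=\int_vu^{[A\cup\{v\}]}.$$

By induction, $u^{[A]}(p)(x)$ is the value of $u(p^*)$ at the point which agrees with $x$ on $A$ and equals $*$ elsewhere. Put

$$t_F=\prod_{A\subseteq F}\big(e^{[A]}\big)^{(-1)^{|F\setminus A|}}.$$

Then $t_F(p)$ depends only on $x_F$, and $p=e(p)=\prod_{F\subseteq V}t_F(p)$ by Möbius inversion. If $F\notin\Delta$, each potential of $e(p^*)$ is free of some variable in $F$, and so cancels in the alternating product. Hence $t_F(p)=1$ for $F\notin\Delta$, which proves (ii).

"(ii)⇒(i)". Suppose that $\Delta$ is not decomposable. After relabelling, there are disjoint sets $C=\{1,\dots,k\}$, with $k\ge3$, and $K$ having the following property, where indices in $C$ are read modulo $k$:

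$$\text{for }B\subseteq C,\quad B\cup K\in\Delta\iff B\subseteq\{v,v+1\}\text{ for some }v\in C.\tag{9}$$

Indeed, if $\Delta$ is not graphical, let $C$ consist of three elements of a minimal non-face $W$ with $|W|\ge3$, and let $K=W\setminus C$. Otherwise let $C$ be a chordless cycle of length at least four, and let $K=\emptyset$.

Let $X_v=\{0,1\}$ for $v\in C\cup K$, and let the other variables have one state. Put $d_v=|x_v-x_{v+1}|$ for $v\in C$, and $\kappa=\sum_{v\in C}d_v$, which is always even. Let $p$ be the density proportional to

$$2^{(\kappa/2)\prod_{j\in K}x_j}.$$

By (9), $p\in M(\Delta)$. The table $p$ has rational entries, and it is invariant under the simultaneous interchange of $0$ and $1$ in all coordinates of $C$. Every $t(p)$ inherits both properties.

For a table $f$ with positive rational entries, define an integer-valued function on $X_C$ by

$$\delta f(x_C)=\sum_{x_K}(-1)^{|K|-\sum_{j\in K}x_j}\operatorname{ord}_2f(x_C,x_K),$$

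where $\operatorname{ord}_2$ is the exponent of $2$ in a rational number. Then $\delta$ turns products into sums, and $\delta p=\kappa/2+\text{const}$.

Suppose that $p=\prod_{F\in\Delta}t_F(p)$ as in (ii). If $K\not\subseteq F$, then $\delta\,t_F(p)=0$. If $K\subseteq F$, then (9) shows that $\delta\,t_F(p)$ depends only on some pair $(x_v,x_{v+1})$. Being integer-valued and invariant under the interchange, it is a constant plus an integer multiple of $d_v$. Summing over $F$, and evaluating at $x_C=0$ to remove the constants, we get

$$\kappa/2=\sum_{v\in C}c_vd_v\qquad\text{with }c_v\in\mathbb Z.$$

For any $v\ne v'$ in $C$, there is a configuration in which $d_v=d_{v'}=1$ and all other $d$'s vanish. So $c_v+c_{v'}=1$ for all $v\neq v'$. Since $k\ge3$, this forces $c_v=1/2$, a contradiction. □
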